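# Schauder Bases and the Cost of Making the Information Ratio Constructive

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the information ratio shows that a good adversarial algorithm exists, but not that it can be run. We determine which dimension-free guarantees for online linear optimisation survive when the learner may make only polynomially many optimisation calls. The optimal exponent of the horizon $n$ is the growth exponent of Schauder basic sequences, and a single efficient algorithm attains it in every geometry. On action sets within Banach–Mazur distance $D>1$ of an ellipsoid, Thompson sampling has Bayesian regret at most $D\sqrt n$, whereas the optimal efficient adversarial regret is $\Theta_D(n^{1-\arcsin(1/D)/\pi})$. In general, an information-theoretic bound of $\Gamma\sqrt n$ can be made efficient at the rate $n^{1-\Theta(1/\Gamma^2)}$, and no better. If one-way permutations exist, the first separation also holds for explicitly described action sets.

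## 1 Introduction

Zimmert and Lattimore [26] showed that the stability of online stochastic mirror descent (OSMD) controls the information ratio of Russo and Van Roy [20]. They asked whether one can go the other way and obtain algorithms from the information-theoretic analysis. Lattimore and György [15] did so without regard to computation: from a potential with a small information ratio they build an instance of mirror descent with the corresponding regret.

An asymmetry remains. As observed in [26, Remark 5], the Bayesian algorithm never uses the potential. With full information, Thompson sampling (TS) draws one posterior sample and solves one linear optimisation problem per round. It enjoys the bound of the best potential whether or not anyone knows that potential.

Mirror descent, in contrast, has to compute with the potential. For $\ell_p$-balls a good one was designed by hand in [26]. For general sets the available construction takes time exponential in the dimension [6], while generic efficient methods pay powers of the dimension in the regret [13]. So suppose the information-theoretic analysis gives a dimension-free bound. What dimension-free bound can an efficient adversarial learner achieve?

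**Contribution.** We answer this question for online linear optimisation on the unit ball of a norm. Minimax regret is governed by the growth of martingales. We prove that efficient regret is governed by the growth of basic sequences (Theorem 2). The upper bound comes from one algorithm that needs no knowledge of the geometry.

We then evaluate the growth in two cases, summarised below. The rate in the first row is exact up to a factor depending on $D$. It is attained by a fractional version of mirror descent that makes two oracle calls per round.

| Action sets | Minimax regret | Optimal efficient regret |
|---|---|---|
| Within distance $D$ of an ellipsoid | $\le D\sqrt n$ | $\Theta_D\big(n^{1-\arcsin(1/D)/\pi}\big)$ (Theorem 6) |
| Any set with information-theoretic bound $\Gamma\sqrt n$ | $\le\Gamma\sqrt n$ | $n^{1-\Theta(1/\Gamma^2)}$ (Theorem 8) |

Finally, we remove the oracle from the first lower bound under a standard cryptographic assumption (Theorem 9).

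**Related work.** Nearly optimal potentials exist by the work of Pisier [19] and Srebro, Sridharan and Tewari [22]. The closest earlier paper is by Gatmiry, Schneider and Jegelka [6]. They compute such a potential from oracles in time $\exp(O(d^2\log d))$ and show that verifying strong convexity is hard, which does not limit the regret of efficient learners.

Hazan and Koren [9] prove oracle lower bounds for prediction with experts. These concern running times far below the number of experts, which is the dimension of that problem. The $n^{3/4}$ lower bounds for projection-free learning [21, 25] concern a known Euclidean geometry and few calls per round. Online classification with empirical risk minimisation or consistency oracles is studied in [1, 14], with bounds exponential in the Littlestone dimension. We know of no earlier result identifying the optimal dimension-free exponent for efficient learners.

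On the geometric side, Gurarii and Gurarii [8] and James [12] proved that basic sequences in super-reflexive spaces grow with an exponent below one. Quantitative results for Hilbert space appear in [18]. Other borrowed ideas are credited where they are used.

**Notation.** Proofs missing from the main text are in the appendix. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\ell^q$ for the real sequence space. The norm on $X\oplus_2Y$ is $(\|x\|^2+\|y\|^2)^{1/2}$. For a sequence $(g_t)$ and an integer interval $I$, let $g(I)=\sum_{t\in I}g_t$. Constants $c,C>0$ depend only on their subscripts.

**Online linear optimisation with oracles.** The action set $\mathcal A\subset\mathbb R^d$ is an origin-symmetric convex body. Its support function $h(v)=\max_{a\in\mathcal A}\langle a,v\rangle$ is a norm, and the loss set is the polar $\mathcal A^\circ=\{v:h(v)\le1\}$. An adversary fixes $\ell_1,\dots,\ell_n\in\mathcal A^\circ$. In round $t$ the learner plays $A_t\in\mathcal A$ and then sees $\ell_t$. The regret is

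$$\mathfrak R_n=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^n\langle A_t-a,\ell_t\rangle\Big].$$

The minimax regret of an unrestricted learner who knows $\mathcal A$ is denoted by $\mathfrak R_n^*$.

Our learners receive $d$, $n$ and two oracles,

$$\operatorname{opt}(v)\in\arg\max_{a\in\mathcal A}\langle a,v\rangle,\qquad \operatorname{opt}^\circ(x)\in\arg\max_{v\in\mathcal A^\circ}\langle x,v\rangle.$$

Both map $0$ to $0$, and the rule for breaking other ties is part of the instance. These oracles also provide membership and separation for both sets.

A possibly randomised learner is *efficient* if it makes at most $\operatorname{poly}(d,n)$ calls, whatever answers it receives. Our oracle lower bounds allow unlimited further computation, while our algorithms use polynomially many arithmetic operations. For a class $\mathcal K$ of action sets, $\mathfrak R_n(\mathcal K)$ is the learner's worst regret over all instances in $\mathcal K$, of every dimension.

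**Examples.** Throughout, $X=Y\oplus_2\ell^2$ for an arbitrary real Banach space $Y$, so that $X\oplus_2\ell^2$ is isometric to $X$. Let $\mathcal K(X,D)$ consist of the action sets for which there is a linear map $T:\mathbb R^d\to X$ with

$$\|Tv\|\le h(v)\le D\|Tv\|\qquad\text{for all }v.\tag{1}$$

The learner is not given $T$. Thus $\mathcal K(\ell^2,D)$ consists of the sets lying between some ellipsoid and its dilation by $D$. If $1/p+1/q=1$, then $\mathcal K(\ell^q\oplus_2\ell^2,D)$ contains every set within Banach–Mazur distance $D$ of an $\ell_p$-ball.

**Bayesian setting.** Let $X=\ell^q\oplus_2\ell^2$ with $q\ge2$, and let $F$ be the convex conjugate of $v\mapsto\|Tv\|^2/2$. The latter function is $(q-1)$-smooth with respect to $\|T\cdot\|$. Hence $F$ has stability coefficient at most $q-1$, and its diameter on $\mathcal A$ is at most $D^2/2$.

Corollary 6 of [26] bounds both the regret of OSMD and the Bayesian regret of TS by $\sqrt{2n\cdot\text{diameter}\cdot\text{stability}}$. For every $\mathcal A\in\mathcal K(X,D)$ and every prior this gives

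$$\mathfrak R_n^*\le D\sqrt{(q-1)n},\qquad \mathfrak{BR}_n(\mathrm{TS})\le D\sqrt{(q-1)n}.\tag{2}$$

## 2 Efficient learning and basic sequences

In (2) the distortion $D$ affects only the leading constant. For efficient learners it enters the exponent, through the following quantity.

**Definition 1.** Vectors $x_1,\dots,x_n\in X$ are *$D$-basic* if

$$\Big\|\sum_{s\le t}c_sx_s\Big\|\le D\Big\|\sum_{s\le n}c_sx_s\Big\|\qquad\text{for all }t\in[n]\text{ and }c\in\mathbb R^n.$$

Let $B_n(X,D)$ be the supremum of $\|x_1+\dots+x_n\|$ over $D$-basic sequences in the unit ball of $X$.

Since $X$ contains $\ell^2$, we have $\sqrt n\le B_n(X,D)\le n$.

**Theorem 2.** *For every $D>1$ the limit $\gamma=\lim_{n\to\infty}\log_nB_n(X,D)$ exists, and:*

*(a) Algorithm 1, which depends on neither $X$ nor $D$, satisfies $\mathfrak R_n(\mathcal K(X,D))\le n^{\gamma+o(1)}$.*

*(b) Every efficient learner satisfies $\mathfrak R_n(\mathcal K(X,D))\ge n^{\gamma-o(1)}$, already in dimension $d=n^5$.*

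To see why bases appear, suppose the losses are $1$-basic for $h$. By Hahn–Banach, every combination of past losses then has a maximiser in $\mathcal A$ that is orthogonal to all future losses. The oracle can answer truthfully without helping. Conversely, if the losses are far from basic, then some answer about the past is correlated with the future, and the learner can bet on it.

**Removing the constraint.** Both of our algorithms produce unconstrained proposals $W_t\in\mathbb R^d$. These are converted to actions by the gauge reduction of Mhammedi [16], which builds on [4]. Let $\sigma_t=\operatorname{opt}^\circ(W_t)$. If $\langle W_t,\sigma_t\rangle\le1$, play $A_t=W_t$ and set $g_t=-\ell_t$. Otherwise let

$$A_t=\frac{W_t}{\langle W_t,\sigma_t\rangle},\qquad g_t=-\ell_t-\max\{0,-\langle A_t,\ell_t\rangle\}\,\sigma_t.$$

We call this *proposing* $W_t$ and *receiving* $g_t$. Set $g_t=0$ for $t\notin[n]$.

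**Lemma 3.** *We have $A_t\in\mathcal A$ and $h(g_t)\le2$. Moreover, with $S=g([n])$,*

$$\max_{a\in\mathcal A}\sum_{t=1}^n\langle A_t-a,\ell_t\rangle\le h(S)-\sum_{t=1}^n\langle W_t,g_t\rangle.$$

**A universal algorithm.** Assume $n\ge55$ and let $M=\lfloor\sqrt{\log n}\rfloor\ge2$. An $m$-adic interval of level $j$ is an integer interval $(km^j,(k+1)m^j]$. For $j\ge1$ it splits into consecutive children $I_1,\dots,I_m$ of level $j-1$. A *test* is a tuple $\tau=(m,I,i,c)$, where

- $2\le m\le M$ and $1\le i<m$;
- $I$ is an $m$-adic interval meeting $[n]$, with level between $1$ and $\lceil\log_mn\rceil$;
- $c\in[-1,1]^m$ has coordinates that are multiples of $1/(2m^2)$.

The test has stake $\lambda_\tau=1/(4\sqrt{|I|})$. In a round $t\in I_k$ with $k>i$ it recommends

$$a_{\tau t}=-c_k\operatorname{opt}\Big(\sum_{s\le i}c_s\,g(I_s)\Big)\in\mathcal A,$$

which depends only on earlier rounds. In all other rounds $a_{\tau t}=0$. The number $N$ of tests is at most $2nM^2(4M^2+1)^M=n^{1+o(1)}$.

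> **Algorithm 1 (betting on tests)**
>
> Initialise $K_{\tau0}=1$ for every test $\tau$. For $t=1,\dots,n$:
>
> 1. Propose $W_t=\frac1N\sum_\tau K_{\tau,t-1}\lambda_\tau a_{\tau t}$ and receive $g_t$.
> 2. Update $K_{\tau t}=K_{\tau,t-1}\big(1+\lambda_\tau\langle a_{\tau t},g_t\rangle\big)$.

Only $n^{o(1)}$ tests are active in any round, so a round takes $n^{o(1)}$ oracle calls and $dn^{o(1)}$ operations. Enforcing tests by betting is the idea behind defensive forecasting [24].

Call $x_1,\dots,x_m\in\mathcal A^\circ$ *almost monotone* if

$$h\Big(\sum_{s\le i}c_sx_s\Big)\le h\Big(\sum_{s\le m}c_sx_s\Big)+\frac{\|c\|_\infty}{m}\qquad\text{for all }i\in[m]\text{ and }c\in\mathbb R^m.\tag{3}$$

Let $\beta_m(\mathcal A)$ be the larger of $\sqrt m$ and the supremum of $h(x_1+\dots+x_m)$ over almost monotone sequences.

**Theorem 4.** *For every action set and every $2\le m\le M$, Algorithm 1 satisfies*

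$$\mathfrak R_n\le Cm^{5/2}\log(n)\,n^{\log_m\beta_m(\mathcal A)}.$$

*Proof.* Since $|\lambda_\tau\langle a_{\tau t},g_t\rangle|\le1/2$, every $K_{\tau t}$ is positive. The updates telescope to

$$\sum_{t=1}^n\langle W_t,g_t\rangle=\frac1N\sum_\tau K_{\tau n}-1.\tag{4}$$

If some $K_{\tau n}>2nN$, then Lemma 3 and $h(S)\le2n$ give $\mathfrak R_n\le1$. So assume $K_{\tau n}\le2nN$ for all $\tau$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_t\langle a_{\tau t},g_t\rangle\le\frac{\log(2nN)+4\lambda_\tau^2|I|}{\lambda_\tau}=\Lambda\sqrt{|I|},\qquad\text{where }\Lambda=4\log(2nN)+1.$$

Put $u=\sum_{s\le i}c_sg(I_s)$ and $v=\sum_{s>i}c_sg(I_s)$. The left-hand side above equals $-\langle\operatorname{opt}(u),v\rangle$. Therefore

$$h(u)=\langle\operatorname{opt}(u),u+v\rangle-\langle\operatorname{opt}(u),v\rangle\le h(u+v)+\Lambda\sqrt{|I|}.\tag{5}$$

Fix $m$, abbreviate $\beta=\beta_m(\mathcal A)$ and let $H_j=2m^{3/2}\Lambda\beta^j$. We claim that $h(g(I))\le H_j$ for every $m$-adic interval of level $j\le\lceil\log_mn\rceil$. This is clear for $j=0$ and for intervals that miss $[n]$.

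For the induction step, let $x_s=g(I_s)/H_{j-1}$, which lies in $\mathcal A^\circ$. Because $\beta\ge\sqrt m$, we have $\Lambda m^{j/2}\le H_{j-1}/(2m)$. So for $c$ in the grid, (5) gives

$$h\Big(\sum_{s\le i}c_sx_s\Big)\le h\Big(\sum_{s\le m}c_sx_s\Big)+\frac1{2m}.$$

Rounding an arbitrary $c\in[-1,1]^m$ to the grid changes each of the two norms by at most $1/(4m)$. By homogeneity, (3) holds. Hence $h(g(I))\le\beta H_{j-1}=H_j$, which proves the claim.

Applying the claim at the top level and using $\beta\le m$ gives $h(S)\le2m^{5/2}\Lambda n^{\log_m\beta}$. By (4) and Lemma 3, $\mathfrak R_n\le h(S)+1$. Finally, $\Lambda=O(\log n)$. ∎

**Hiding a basic sequence.** The converse turns any basic sequence into a hard action set. Decreasing offsets are used to conceal a chain of random directions, a device due to Nemirovski [17]. Here it is arranged so that the concealment costs no additional distortion.

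**Theorem 5.** *Let $D>1$ and let $x_1,\dots,x_n$ be $D$-basic in the unit ball of $X$. Suppose a learner makes at most $Q\ge1$ oracle calls and $d\ge C_Dn^4\log(2nQ)$. Then there is an instance in $\mathcal K(X,D)$ of dimension $d$ on which*

$$\mathfrak R_n\ge\frac{\|x_1+\dots+x_n\|}{2D}-1.$$

*Proof.* **Step 1: the action set.** Given orthonormal $u_1,\dots,u_n\in\mathbb R^d$, define for $0\le t\le n$

$$T_tv=\sum_{s\le t}\langle u_s,v\rangle x_s,\qquad h_t(v)^2=\|T_tv\|^2+\Big(D^2-\frac{(D^2-1)t}{n}\Big)|v|^2.$$

Let $\mathcal A$ have support function $h=\max_th_t$. The basic property gives $h_n\le h\le Dh_n$. Since $h_n(v)$ is the norm of $(T_nv,v)$ in $X\oplus_2\ell^2$, we have $\mathcal A\in\mathcal K(X,D)$.

Cauchy–Schwarz gives $\|T_tv\|\le\sqrt n|v|$. It follows that

$$|v|\le h(v)\le\sqrt{n+D^2}\,|v|\tag{6}$$

and that $\|T_sv\|^2-\|T_{s-1}v\|^2\le2\sqrt n\,|v|\,|\langle u_s,v\rangle|$. With $\delta=(D^2-1)/(2n^{3/2})$ we obtain

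$$|\langle u_s,v\rangle|\le\delta|v|\quad\Longrightarrow\quad h_s(v)\le h_{s-1}(v).\tag{7}$$

Let $\operatorname{opt}(v)$ be the subgradient of $h_t$ at $v$ of least Euclidean norm, where $t$ is the smallest index with $h_t(v)=h(v)$. This is a subgradient of $h$, and so a valid answer. The other oracle has no ties at nonzero queries, because $h^2$ is strongly convex.

The losses are $\ell_t=-u_t/(2D)$. They are admissible since $h(u_t)^2\le1+D^2$. The best action has total loss

$$-\frac{h(\sum_tu_t)}{2D}\le-\frac{\|\sum_tx_t\|}{2D}.$$

**Step 2: the oracles do not reveal the future.** Take $n$ disjoint blocks of $b=\lceil2\delta^{-2}\log(4n^2Q)\rceil$ coordinates. Let $u_t$ be supported on block $t$, with independent uniform entries $\pm b^{-1/2}$.

Consider a simulated run with the same losses and the same internal randomness. In it, calls made before the action of round $t$ are answered by the rules above for the norm $\max_{s<t}h_s$. The queries, answers and action $A_t'$ of that round are then independent of $u_t,\dots,u_n$.

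Attach a vector $v$ to each simulated call: the query for a call to $\operatorname{opt}$, and the answer for a call to $\operatorname{opt}^\circ$. A call in round $t$ is *good* if $|\langle u_s,v\rangle|\le\delta|v|$ for all $s\ge t$. By Hoeffding's inequality and a union bound, some call fails to be good with probability at most

$$2nQe^{-b\delta^2/2}\le\frac1{2n}.$$

For a good call, (7) shows that $h(v)=\max_{s<t}h_s(v)$. If the call is to $\operatorname{opt}$, the smallest maximising index is unchanged, and so is the answer. If it is to $\operatorname{opt}^\circ$, the answer lies in $\mathcal A^\circ$ and is optimal over a superset of $\mathcal A^\circ$, so it is the true answer. Thus the real and simulated runs coincide with probability at least $1-1/(2n)$.

**Step 3: the learner gains almost nothing.** By symmetry of $u_t$, the variable $\langle A_t',\ell_t\rangle$ clipped to $[-1,1]$ has mean zero. When the runs coincide it equals $\langle A_t,\ell_t\rangle$, which always lies in $[-1,1]$. Hence $\mathbb E\langle A_t,\ell_t\rangle\ge-1/n$. The claimed bound therefore holds on average over $(u_t)$, and so for some realisation. ∎

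*Proof of Theorem 2.* Let $\mathcal A$ and $T$ satisfy (1), and let $x_1,\dots,x_m$ be almost monotone. Put $\mu^2=3/(D^2-1)$ and $z_s=(Tx_s,\mu e_s)\in X\oplus_2\ell^2$, where $(e_s)$ is the standard basis. For $x=\sum_sc_sx_s$ we have $h(x)\le m\|c\|_\infty$. Squaring (3) therefore gives

$$\Big\|\sum_{s\le i}c_sz_s\Big\|^2\le h(x)^2+(3+\mu^2)|c|^2\le D^2\big(\|Tx\|^2+\mu^2|c|^2\big)=D^2\Big\|\sum_{s\le m}c_sz_s\Big\|^2.$$

So $(z_s)$ is $D$-basic with $\|z_s\|^2\le1+\mu^2$. Together with $B_m(X,D)\ge\sqrt m$, this shows that

$$\beta_m(\mathcal A)\le D\sqrt{1+\mu^2}\,B_m(X,D).$$

Define $\gamma=\liminf_m\log_mB_m(X,D)$. For every $\varepsilon>0$ there is a fixed $m$ with $\log_m\beta_m(\mathcal A)\le\gamma+\varepsilon$ throughout the class. Theorem 4 now gives (a).

For any efficient learner and all large $n$, Theorem 5 applies with $d=n^5$ and yields

$$\mathfrak R_n(\mathcal K(X,D))\ge\frac{B_n(X,D)}{2D}-1.$$

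Applied to Algorithm 1, this shows that $B_n(X,D)\le n^{\gamma+o(1)}$, so the lower limit is a limit. Applied to an arbitrary efficient learner, it gives (b). ∎

## 3 Nearly Euclidean action sets

On $\mathcal K(\ell^2,D)$ a quadratic potential certifies regret $D\sqrt n$, but the learner does not know which one. What it can compute is the nonlinear map $J(v)=h(v)\operatorname{opt}(v)$, which approximates the unknown mirror map only up to a constant relative error.

Mirror descent sums the gradients and then applies the mirror map. We instead take a sum of fractional order, apply $J$, and take a second fractional sum. Let

$$\alpha=\frac{\arcsin(1/D)}{\pi},\qquad(1-z)^{-\alpha}=\sum_{j\ge0}\kappa_jz^j,\qquad r=1-\frac1n.$$

> **Algorithm 2 (fractional mirror descent)**
>
> For $t=1,\dots,n$:
>
> 1. Propose $W_t=n^{-\alpha}r^{2t-1}\sum_{s=1}^{t-1}\kappa_{t-1-s}\,J(U_s)$ and receive $g_t$.
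> 2. Compute $U_t=\sum_{s=1}^t\kappa_{t-s}\,g_s$ and $J(U_t)$.

Each round uses one call to each oracle. When $D=1$ the map $J$ is linear and $\alpha=1/2$. The two half-sums then compose to an ordinary sum, and the method is gradient descent with a slowly decreasing learning rate.

**Theorem 6.** *Let $D>1$. For all $n\ge2$, Algorithm 2 satisfies*

$$\mathfrak R_n(\mathcal K(\ell^2,D))\le42D^2n^{1-\alpha}.$$

*For all sufficiently large $n$, every efficient learner satisfies*

$$\mathfrak R_n(\mathcal K(\ell^2,D))\ge\frac{n^{1-\alpha}}{10D^{3/2}}-1.$$

The exponent is $3/4$ at $D=\sqrt2$ and $5/6$ at $D=2$. Even a distortion of one percent raises it from $1/2$ to about $0.545$. The proof also gives the exact order of growth in the Gurarii–James theorem for Hilbert space.

**Corollary 7.** *For $D>1$ and $n\ge2$,*

$$\frac{n^{1-\alpha}}{5\sqrt D}\le B_n(\ell^2,D)\le86D^3n^{1-\alpha}.$$

## 4 General potentials

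Whatever potential is used, a uniform bound on the information ratio leads to a conclusion of the form

$$\mathfrak R_k^*\le\Gamma\sqrt k\qquad\text{for all }k\ge1,$$

where $\Gamma^2$ is the product of the ratio and the diameter. Let $\mathcal K_\Gamma$ be the class of all action sets satisfying this inequality. Every such guarantee has an efficient dimension-free counterpart, but the constant moves into the exponent.

**Theorem 8.** *For $\Gamma\ge1$, Algorithm 1 satisfies*

$$\mathfrak R_n(\mathcal K_\Gamma)\le C_\Gamma\,n^{1-1/(260\Gamma^2)}.$$

*For $\Gamma\ge5$ and all sufficiently large $n$, every efficient learner satisfies*

$$\mathfrak R_n(\mathcal K_\Gamma)\ge\frac{n^{1-25/\Gamma^2}}{70}-1.$$

The hard sets belong to $\mathcal K(\ell^q\oplus_2\ell^2,5)$ with $q\approx\Gamma^2/25$, so their bound $\Gamma\sqrt k$ is certified by the potential in (2). The upper bound needs only one horizon $k$ with $\mathfrak R_k^*<k/16$. Consequently, any class whose minimax regret is uniformly $o(n)$ is efficiently learnable with regret $O(n^{1-\varepsilon})$ for some $\varepsilon>0$.

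## 5 Explicit action sets

One might hope to evade the lower bound by inspecting the program that implements the oracles. Under a standard assumption this does not help. A *one-way permutation* is a polynomial-time computable family of permutations of $\{0,1\}^n$ that no randomised polynomial-time algorithm inverts with non-negligible probability on a uniform input.

**Theorem 9.** *Assume a one-way permutation exists and fix a rational $D>1$. There are action sets $\mathcal A_y\in\mathcal K(\ell^2,D)$ of dimension $\operatorname{poly}(n)$, indexed by $y\in\{0,1\}^n$, with the following properties.*

*(a) Given $y$, linear optimisation over $\mathcal A_y$ and $\mathcal A_y^\circ$ to accuracy $\varepsilon$ takes time polynomial in $n$, the length of the query and $\log(1/\varepsilon)$.*

*(b) For every randomised polynomial-time learner that is given $y$, and all sufficiently large $n$, there are $y$ and a loss sequence with $\mathfrak R_n\ge c_Dn^{1-\alpha}$.*

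## 6 Discussion

For dimension-free online linear optimisation, the passage from Bayesian to adversarial guarantees can be made efficient, and basic sequences determine its cost. Unlike the minimax exponent, the efficient exponent changes when the norm is replaced by a uniformly equivalent one. The results concern full information, symmetric action sets and polar loss sets. The lower bounds use a dimension polynomially larger than the horizon.

**Open problems.** Can the factor $n^{o(1)}$ in Theorem 2 be replaced by a constant, as it can in Hilbert space? What is the exact exponent for $\ell^q\oplus_2\ell^2$ when $q>2$? The constants $25$ and $1/260$ in Theorem 8 are far apart, and $C_\Gamma$ is very large. An algorithm as simple as Algorithm 2 for general potentials would be valuable.

## A Proof of Lemma 3

The number $\nu=\langle W_t,\sigma_t\rangle$ is the gauge of $W_t$ with respect to $\mathcal A$, so $A_t\in\mathcal A$. Let $e=-\langle A_t,\ell_t\rangle\in[-1,1]$ and $e_+=\max\{0,e\}$. Then $h(g_t)\le1+e_+\le2$.

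If $\nu>1$ and $a\in\mathcal A$, then $\langle a,\sigma_t\rangle\le1$ gives

$$\begin{aligned}\langle a-W_t,g_t\rangle&=-\langle a,\ell_t\rangle-\nu e+e_+\big(\nu-\langle a,\sigma_t\rangle\big)\\&\ge-\langle a,\ell_t\rangle-\nu e+e(\nu-1)=\langle A_t-a,\ell_t\rangle.\end{aligned}$$

If $\nu\le1$, the two ends are equal. Sum over $t$ and maximise over $a$. ∎

## B Proof of Theorem 6 and Corollary 7

Write $\rho=\cos(\pi\alpha)=\sqrt{1-D^{-2}}$. Then $1/(\pi D)\le\alpha<1/2$ and $1-\rho\ge1/(2D^2)$. Integrals without limits are over the unit circle $|z|=1$ with its uniform probability measure.

**Upper bound.** The algorithm commutes with an invertible linear change of the losses and the dual change of the actions. We may therefore assume that $|v|\le h(v)\le D|v|$. Then $|\operatorname{opt}(v)|\le D$, and

$$\Big|\frac{J(v)}{D^2}-v\Big|^2\le\frac{h(v)^2}{D^2}-\frac{2h(v)^2}{D^2}+|v|^2\le\rho^2|v|^2.\tag{8}$$

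Let $y_t=r^tg_t$, and for $s\in\mathbb Z$ define

$$p_s=\sum_{j\ge0}\kappa_jr^jy_{s-j},\qquad q_s=\sum_{j\ge0}\kappa_jr^jy_{s+1+j}.$$

We have $p_s=r^sU_s$ for $s\in[n]$. Also $p_s=0$ for $s\le0$ and $q_s=0$ for $s\ge n$. Exchanging sums and using (8),

$$\sum_{t=1}^n\langle W_t,g_t\rangle=n^{-\alpha}\sum_{s=1}^{n-1}\langle r^sJ(U_s),q_s\rangle\ge D^2n^{-\alpha}\sum_{s\in\mathbb Z}\big(\langle p_s,q_s\rangle-\rho|p_s||q_s|\big).$$

Put $G(z)=\sum_ty_tz^t$, $\zeta=1-rz$ and $k=\zeta^{-\alpha}$. On the unit circle, $\sum_sp_sz^s=kG$ and $\sum_sq_sz^s=\bar z\bar kG$. Parseval's identity and Cauchy–Schwarz give

$$\sum_{t=1}^n\langle W_t,g_t\rangle\ge D^2n^{-\alpha}\int\big(\operatorname{Re}(zk^2)-\rho|k|^2\big)|G|^2.\tag{9}$$

We bound the multiplier pointwise. Write $\zeta=|\zeta|e^{i\psi}$ with $|\psi|<\pi/2$. Then $1/n\le|\zeta|\le2$ and $\cos\psi\ge1/(n|\zeta|)$. By concavity of the cosine on $[0,\pi/2]$,

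$$\cos(2\alpha\psi)-\rho\ge(1-\rho)\Big(1-\frac{2|\psi|}{\pi}\Big)\ge\frac{2(1-\rho)}{\pi}\cos\psi\ge\frac1{\pi D^2n|\zeta|}.$$

Moreover $|1-z|\le|\zeta|+1/n\le2|\zeta|$, so $|(z-1)k^2|\le2|\zeta|^{1-2\alpha}\le4$. Hence

$$\operatorname{Re}(zk^2)-\rho|k|^2\ge\frac{|\zeta|^{1-2\alpha}}{\pi D^2n|\zeta|^2}-4\ge\frac{n^{2\alpha-2}}{\pi D^2|\zeta|^2}-4.$$

For $t\ge n$, the coefficient of $z^t$ in $G/\zeta$ is $r^tS$. Since $r^{2n}\ge1/16$ and $|g_t|\le2$,

$$\int\frac{|G|^2}{|\zeta|^2}\ge\frac{r^{2n}}{1-r^2}|S|^2\ge\frac n{32}|S|^2,\qquad\int|G|^2\le4n.$$

Substituting into (9) and applying Lemma 3,

$$\mathfrak R_n\le D|S|-\frac{n^{\alpha-1}}{32\pi}|S|^2+16D^2n^{1-\alpha}\le(8\pi+16)D^2n^{1-\alpha}\le42D^2n^{1-\alpha}.$$

**Lower bound.** We use Babenko's weighted trigonometric system [2], and bound its basis constant by the argument of Helson and Szegő [10].

Let $\phi(z)=(1-z)^{2\alpha-1}$. This function belongs to the Hardy space $H^1$, so its negative Fourier coefficients vanish. Also $|\arg\phi|\le\pi/2-\pi\alpha$, which gives $\operatorname{Re}\phi\ge|\phi|/D$. Expanding the square shows that

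$$\big|\,|\phi|-\phi/D\,\big|\le\rho|\phi|.$$

Equip the real span of $z,\dots,z^n$ with the Hilbert norm $\|f\|^2=\int|f|^2|\phi|$. Let $f=\sum_{s\le t}c_sz^s$ and $f'=\sum_{s>t}c_sz^s$. The product $f'\bar f$ contains only positive powers of $z$, so $\int f'\bar f\phi=0$. Therefore

$$\Big|\int f'\bar f\,|\phi|\Big|=\Big|\int f'\bar f\,\big(|\phi|-\phi/D\big)\Big|\le\rho\|f\|\|f'\|.$$

It follows that $\|f+f'\|^2\ge(1-\rho^2)\|f\|^2=\|f\|^2/D^2$, so the monomials are $D$-basic.

Since $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$,

$$\|z^t\|^2\le\frac1\pi\int_0^\pi\Big(\frac{2\theta}\pi\Big)^{2\alpha-1}d\theta\le\frac1{2\alpha}\le\frac{\pi D}2.$$

The arc $|\theta|\le1/n$ has measure $1/(\pi n)$. On it, $|\sum_tz^t|\ge n/2$ and $|\phi|\ge n^{1-2\alpha}$. Thus $\|\sum_tz^t\|^2\ge n^{2-2\alpha}/(4\pi)$. After normalisation we have a $D$-basic sequence of unit vectors whose sum has norm at least $n^{1-\alpha}/(5\sqrt D)$.

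This proves the lower bound in Corollary 7, and Theorem 5 turns it into the lower bound in Theorem 6. Finally, Theorem 5 applied to Algorithm 2 gives $B_n(\ell^2,D)\le2D(42D^2n^{1-\alpha}+1)$, which completes the corollary. ∎

## C Proof of Theorem 8

**Upper bound.** The following lemma is a quantitative form of the classical passage from bases to thresholds to trees; compare [12] and [1].

**Lemma 10.** *If $k\ge2$ and $\mathfrak R_k^*<k/16$, then $\beta_m(\mathcal A)\le m/2$ for $m=2^{k+2}$.*

*Proof.* Otherwise there are an almost monotone sequence $x_1,\dots,x_m$ and an $a\in\mathcal A$ with $\sum_s\langle a,x_s\rangle>m/2$. Each term is at most one, so more than $m/3$ terms are at least $1/4$. Choose $2^k$ such indices $t_1<\dots<t_{2^k}$.

As a function of $c$, the right-hand side of (3) is the support function of the compact convex set

$$\{(\langle a',x_s\rangle)_{s\le m}:a'\in\mathcal A\}+\{w\in\mathbb R^m:\|w\|_1\le1/m\}.$$

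It dominates the linear function $c\mapsto\sum_{s\le i}c_s\langle a,x_s\rangle$, whose coefficient vector therefore lies in this set. So for each $i$ there is an $a_i\in\mathcal A$ with

$$\big|\langle a_i,x_s\rangle-\mathbf 1\{s\le i\}\langle a,x_s\rangle\big|\le1/m\qquad\text{for all }s.$$

Draw $Z$ uniformly from $[2^k]$ and reveal it by $k$ rounds of binary search. In each round, let $j$ be the first index in the upper half of the remaining candidates. The loss is $-x_{t_j}$ if $Z\ge j$, and $x_{t_j}$ otherwise.

Given the past, each sign has probability $1/2$, so every learner has expected loss zero. The action $a_{t_Z}$ loses at most $-1/4+1/m$ in the first case and at most $1/m$ in the second. Hence $\mathfrak R_k^*\ge k(1/8-1/m)\ge k/16$, a contradiction. ∎

For $\mathcal A\in\mathcal K_\Gamma$ the lemma applies with $k=\lfloor256\Gamma^2\rfloor+1$ and gives

$$\log_m\beta_m(\mathcal A)\le1-\frac1{k+2}\le1-\frac1{259\Gamma^2}.$$

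Theorem 4 proves the upper bound once $M\ge m$, with the logarithm absorbed by changing $259$ to $260$. Smaller horizons are absorbed into $C_\Gamma$.

**Lower bound.** Let $q=\lfloor\Gamma^2/25\rfloor+1\ge2$. Extend $c\in\mathbb R^n$ by zero to $\mathbb Z$ and define

$$\|c\|^q=\sum_I\frac{|c(I)|^q}{|I|^3},$$

where $I$ ranges over all nonempty finite integer intervals. This normed space embeds isometrically in $\ell^q$. We show that its standard basis is $5$-basic, using a discrete fractional Hardy inequality (compare [5]). The point is that the constant does not depend on $q$.

Fix $t$ and let $c'$ be $c$ with the coordinates after $t$ set to zero. Put $y_i=c((t-i,t])$ for $i\ge0$, so that $y_0=0$, and let

$$H^q=\sum_{i\ge1}\frac{|y_i|^q}{i^2}<\infty.$$

Only intervals containing both $t$ and $t+1$ can contribute more to $\|c'\|^q$ than to $\|c\|^q$. Therefore

$$\|c'\|^q\le\|c\|^q+\sum_{i\ge1}|y_i|^q\sum_{L>i}L^{-3}\le\|c\|^q+H^q.$$

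Let $K=2^q$. Give each pair of integers $(i,j)$ with $0\le j<i/K$ the weight $i^{-2}/\lceil i/K\rceil\le Ki^{-3}$. For fixed $i$ these weights sum to $i^{-2}$. Minkowski's inequality applied to $y_i=(y_i-y_j)+y_j$ gives

$$H\le\Big(K\sum_{0\le j<i}\frac{|y_i-y_j|^q}{i^3}\Big)^{1/q}+\Big(K\sum_{j\ge1}|y_j|^q\sum_{i>Kj}i^{-3}\Big)^{1/q}.$$

The differences $y_i-y_j$ are sums of $c$ over distinct intervals of length at most $i$, so the first term is at most $2\|c\|$. Since $\sum_{i>Kj}i^{-3}\le(Kj)^{-2}$, the second is at most $H/2$. Thus $H\le4\|c\|$ and $\|c'\|\le5\|c\|$.

Each basis vector satisfies $\|e_t\|^q=\sum_{L\ge1}L^{-2}=\pi^2/6$. At least $n^2$ intervals of length at most $3n$ contain $[n]$, so $\|\sum_te_t\|^q\ge n^{q-1}/27$. After normalisation, the sum of the basis vectors has norm at least $n^{1-1/q}/7$.

Theorem 5 now gives regret at least $n^{1-1/q}/70-1$ on $\mathcal K(\ell^q\oplus_2\ell^2,5)$. By (2) this class lies in $\mathcal K_\Gamma$, because $5\sqrt{q-1}\le\Gamma$. Finally, $1/q\le25/\Gamma^2$. ∎

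## D Proof of Theorem 9

We replace the random directions in Theorem 5 by encodings of successive preimages. Sequences that are easy to compute backwards and hard to continue were used by Blum [3] to separate batch and online learning.

We need the following fact about list decoding [23]. For every $n$ and $\varepsilon>0$ there is a code $E:\{0,1\}^n\to\{\pm1\}^b$ with $b=\operatorname{poly}(n,1/\varepsilon)$ for which two tasks take time $\operatorname{poly}(n,1/\varepsilon)$: encoding, and listing all $w$ with $\langle E(w),\sigma\rangle\ge\varepsilon b$ for a given $\sigma\in\{\pm1\}^b$. By repeating codewords we may assume that $b$ is a perfect square.

**Decoding real vectors.** With $\delta$ as in (7), choose an inverse-polynomial rational number

$$0<\xi\le\min\Big\{\delta,\ \frac1{n\sqrt{n+D^2}}\Big\},$$

and use the code with $\varepsilon=\xi^2/4$. We claim that, given a nonzero $v\in\mathbb Q^b$, all $w$ with $|\langle E(w),v\rangle|\ge\xi\sqrt b\,|v|$ can be listed in polynomial time.

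For the analysis, scale $v$ and change its sign so that $|v|^2=b$ and $\langle E(w),v\rangle\ge\xi b$. Clipping the coordinates to $[-2/\xi,2/\xi]$ changes the inner product by at most $\xi b/2$. The clipped vector is

$$\frac12\int_{-2/\xi}^{2/\xi}\operatorname{sign}(v-\theta\mathbf 1)\,d\theta.$$

Hence some $\theta$, different from every coordinate of $v$, satisfies $\langle E(w),\operatorname{sign}(v-\theta\mathbf 1)\rangle\ge\xi^2b/4$. There are at most $b+1$ such sign vectors for each of $\pm v$, and decoding all of them proves the claim.

**The action sets.** Let $f$ be the one-way permutation. Define $\mathcal A_y\subset\mathbb R^{nb}$ as in Step 1 of Theorem 5. For $(x_t)$ take the normalised monomials of Appendix B, and let $u_t$ be $E(f^{-t}(y))/\sqrt b$ placed in block $t$. The Gram matrix of $(x_t)$ is the autocorrelation matrix of fractionally differenced noise [11]:

$$\langle x_s,x_t\rangle=\prod_{j=1}^{|s-t|}\frac{j-1/2-\alpha}{j-1/2+\alpha}.$$

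Its entries can be computed to any prescribed number of bits in polynomial time.

**Part (a).** To evaluate $h(v)$, decode each nonzero block $t$ of $v$ and check whether a listed string $w$ satisfies $f^t(w)=y$. Let $t^*$ be the last block for which this happens, or zero if there is none. Applying $f$ repeatedly to that string recovers $u_1,\dots,u_{t^*}$.

For $s>t^*$ we have $|\langle u_s,v\rangle|\le\delta|v|$, since otherwise $f^{-s}(y)$ would have been listed. By (7), $h(v)=\max_{t\le t^*}h_t(v)$, which is computable. Given the inner and outer radii supplied by (6), the ellipsoid method turns evaluation of $h$ into weak linear optimisation over both $\mathcal A_y$ and its polar in polynomial time [7, Chapter 4].

**Part (b).** Draw $y$ uniformly and let $\ell_t=-u_t/(2D)$. Suppose that for infinitely many $n$ there is a round $t$ with

$$\mathbb P\big(\langle A_t,u_t\rangle>1/n\big)\ge1/n.$$

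We invert $f$ as follows. Given a uniform challenge $y'$, guess $t$ uniformly and set $y=f^{t-1}(y')$, which is also uniform. The first $t-1$ losses can be computed from $y'$, so we can run the learner to obtain $A_t$. By (6), $|A_t|\le\sqrt{n+D^2}$. On the event above, therefore, $\langle A_t,u_t\rangle>\xi|A_t|$, and decoding block $t$ lists $f^{-t}(y)=f^{-1}(y')$. This succeeds with probability at least $1/n^2$, contradicting one-wayness.

So for all large $n$, every round satisfies $\mathbb E\langle A_t,\ell_t\rangle\ge-2/n$. By Step 1 of Theorem 5 and Appendix B, the best action has total loss at most $-n^{1-\alpha}/(10D^{3/2})$. Averaging over $y$ gives an instance with regret at least $n^{1-\alpha}/(10D^{3/2})-2$. ∎
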